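\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Uw}{\widehat{U}}
\newcommand{\Vw}{\widehat{V}}
\newcommand{\dist}{\mathrm{dist}_{\nu}}
\newcommand{\nn}[1]{\|#1\|_{\nu}}
\newcommand{\two}[1]{\|#1\|_2}
\newcommand{\frob}[1]{\|#1\|_F}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof that Alternating Minimization\\ Completes Low-rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Netrapalli and Sanghavi showed that alternating least squares, started from a clipped SVD,
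converges geometrically to an incoherent low-rank matrix of which few entries are observed. Their
proof and its later refinements run two coupled inductions: one shrinks the distance to the true
subspace, and the other keeps the iterates incoherent.

We give a proof with one induction and one concentration lemma. A least squares step returns each
row of the true factor with a small {\em relative} error. It therefore contracts a single distance
that controls both the angle and the incoherence. The only outside result we use is the matrix
Bernstein inequality. The proof also lowers the dependence of the sample size on the condition
number $\kappa$ and the rank $k$ from $\kappa^4k^{4.5}$ to $\kappa^2k^3$.
\end{abstract}

\section{Introduction}
Alternating minimization fits a matrix $X=UV^\dag$ to the observed entries of a rank-$k$ matrix
$M$ by solving least squares problems for $V$ and for $U$ in turn. The main theorem of Jain,
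Netrapalli and Sanghavi \cite[Theorem 2.5]{JNS} says that this method reaches error $\epsilon$ in
$O(\log(\frob{M}/\epsilon))$ rounds, provided that $M$ is incoherent and is sampled at random.

Their analysis measures progress by the principal angle between the current and the true subspace.
This choice has two costs.\\
{\em (a) Incoherence:} A small angle does not exclude a few heavy rows. So the incoherence of each
iterate needs its own proof, which has to pass through a QR factorization.\\
{\em (b) Concentration:} The sampling error must be bounded twice, globally for the angle and row
by row for the incoherence.

In this paper we avoid both costs by {\bf making the row-wise error part of the quantity that
contracts}. In a suitable basis, row $j$ of the new factor is row $j$ of the true factor multiplied
by $I+F_j$, where $F_j$ is a $k\times k$ matrix. One bound on $\two{F_j}$ then gives the whole
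induction step. The lemma that supplies this bound also handles the initialization.

\noindent{\bf Notations}: $A^\dag$ is the transpose of $A$ and $A^+$ is its pseudo-inverse. $A_j$
is the $j$-th column of $A$, and $A^{(i)}$ is its $i$-th row, written as a column vector.
$\two{A}$, $\frob{A}$ and $\sigma_k(A)$ are the spectral norm, the Frobenius norm and the $k$-th
singular value. $\|x\|$ is the Euclidean norm of a vector. $P_\Omega$ sets the entries outside
$\Omega$ to zero. A {\em $q$-sample} is a subset of $[m]\times[n]$ that contains each pair
independently with probability $q$. Throughout, $m\le n$, $n\ge2$, and logarithms are natural.

\section{Our Results}\label{sec:results}
Let $M=U^*\Sigma^*V^{*\dag}\in\R^{m\times n}$ be the SVD of a rank-$k$ matrix with singular values
$\sigma_1^*\ge\dots\ge\sigma_k^*>0$, and let $\kappa=\sigma_1^*/\sigma_k^*$. We are given
$P_\Omega(M)$ for a $p$-sample $\Omega$.

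\begin{definition}[\cite{CR}, normalized as in \cite{JNS}]
$M$ is $\mu$-incoherent if $\|U^{*(i)}\|\le\mu\sqrt{k/m}$ and $\|V^{*(j)}\|\le\mu\sqrt{k/n}$ for
all $i,j$. This forces $\mu\ge1$.
\end{definition}

\begin{algorithm}[th]
\caption{{\bf AltMinComplete} \cite[Algorithm 2]{JNS}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\Omega$ and $P_\Omega(M)$
\STATE Split $\Omega$ at random, with replacement, into blocks $\Omega_0,\dots,\Omega_{2T}$
\STATE $Q\leftarrow$ top $k$ left singular vectors of $P_{\Omega_0}(M)$
\STATE Zero the entries of $Q$ of magnitude above $2\mu\sqrt{k/m}$, and orthonormalize to get $\Uw^0$
\FOR{$t=0,\dots,T-1$}
\STATE $\Vw^{t+1}\leftarrow\argmin_{V\in\R^{n\times k}}\frob{P_{\Omega_{t+1}}(\Uw^tV^\dag-M)}$
\STATE $\Uw^{t+1}\leftarrow\argmin_{U\in\R^{m\times k}}\frob{P_{\Omega_{T+t+1}}(U(\Vw^{t+1})^\dag-M)}$
\ENDFOR
\STATE Return $X=\Uw^T(\Vw^T)^\dag$
\end{algorithmic}
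\end{algorithm}

Two steps of Algorithm~\ref{alg} need a comment.

\noindent{\em Splitting.} The analysis in \cite{JNS} uses a fresh sample in every step, and we
read Step 2 accordingly. It is carried out in the standard way \cite{Hardt,HW}. Let $N=2T+1$ and
define $q$ by $1-(1-q)^N=p$. Independently for each element of $\Omega$, choose a nonempty set $S$
of blocks with probability $q^{|S|}(1-q)^{N-|S|}/p$, and put the element in those blocks. The
blocks are then independent $q$-samples, and $q\ge p/N\ge p/(3T)$.

\noindent{\em Clipping.} The threshold is printed with $\sqrt n$ in \cite{JNS}, but the proof of
their Lemma C.2 uses $\sqrt m$, as we do. The two agree for square matrices. For $n>4m$ the
printed value would erase the entire left singular vector of the all-ones matrix.

We prove the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $M$ be a $\mu$-incoherent
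matrix of rank $k$, let $T\ge1$, and let
\[
p\ \ge\ C_0\,\frac{\kappa^2\mu^2k^3\,T\log n}{m}.
\]
Then with probability at least $1-n^{-3}$, the output of Algorithm~\ref{alg} satisfies
$\frob{M-X}\le4^{-T}\frob{M}$.
\end{theorem}

\begin{corollary}[Theorem 2.5 of \cite{JNS}]\label{cor:jns}
For suitable absolute constants $C,C'$, suppose that $\delta_{2k}\le1/(12k\kappa)$ and
\[
p>C\,\frac{\kappa^2\mu^2k^{2.5}\log n\,\log(k\frob{M}/\epsilon)}{m\,\delta_{2k}^2}.
\]
Then after $T=C'\log(\frob{M}/\epsilon)$ rounds, $\frob{M-X}\le\epsilon$ with probability at least
$1-n^{-3}$.
\end{corollary}
\begin{proof}
The hypothesis gives $p>(144C/C')\,\kappa^4\mu^2k^{4.5}\,T\log n/m$. So Theorem~\ref{thm:main}
applies once $C/C'$ is large enough, and $4^{-T}\frob{M}\le\epsilon$ for any $C'\ge1$.
\end{proof}

Step 2 could also be read as a partition of $\Omega$ into {\em disjoint} blocks. Such blocks are
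dependent, and the argument of \cite{JNS} does not treat them. Corollary~\ref{cor:jns} holds under
this reading too. The extra argument is in Appendix~\ref{app:disjoint}, which plays no part in the
proof of Theorem~\ref{thm:main}.

\section{Related Work}\label{sec:related}
{\bf Alternating Minimization}: The proof in \cite{JNS} has separate lemmas for the incoherence of
the iterates, the error matrix and the QR factor (Lemmas 5.5--5.7). These rest on three sampling
estimates (Lemmas C.6--C.8). It also imports a spectral theorem and a discrepancy-type bound from
Keshavan, Montanari and Oh \cite{KMO}. We use none of these statements. We do keep three ideas
from \cite{JNS}: solving the normal equations column by column, noticing that their error term has
mean zero, and analyzing the clipping step entry by entry.

Keshavan \cite{Kes} gave another early analysis. As reported in \cite{Hardt}, its sample size
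scales as $\kappa^8k$, which is incomparable with the bounds above. Hardt \cite{Hardt} improved
the bound of \cite{JNS} for a modified algorithm, which takes medians of least squares solutions
and adds noise before each QR step. Gu, Song, Yin and Zhang \cite{GSYZ} extended the two-part
induction to inexact solvers. Sun and Luo \cite{SL} avoided sample splitting by regularizing the
objective.

The closest work, and the simplest earlier analysis of these updates that we know, is that of
Abbasi and Vaswani \cite{AV}. They already use matrix Bernstein for all sampling terms, and they
obtain the factor $\kappa^4\mu^2k^2$ with an initialization that clips rows. They still track a
subspace distance and prove separately that each iterate is incoherent. The present proof has no
counterpart to that second argument, and no QR factor to estimate.

\noindent{\bf Row-wise Error Bounds}: Measuring the error by rows or by entries is an established
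technique for other completion algorithms. See Chen \cite{Chen}, Jain and Netrapalli \cite{JN},
and Ding and Chen \cite{DC}. Our norm is an analogue, for factors, of the ``sharp norm'' that Cai,
Lu and You \cite{CLY} use for Riemannian methods. That paper and Hariri \cite{Har} achieve much
smaller sample sizes than ours, with different algorithms.

\noindent{\bf Sampled Least Squares}: The two estimates in \eqref{eq:two} below are the usual
structural conditions for sketched regression \cite{DMMS}. Lemma~\ref{lem:sampling} is a routine
use of matrix Bernstein, and a form of its part (b) appears in \cite{Chen}. Our contribution is
the choice of distance and basis for which these standard estimates close the induction by
themselves.

\section{Matrix Completion}\label{sec:completion}
This section proves Theorem~\ref{thm:main}. We begin with the distance that contracts.

\begin{definition}
Let $\nu\ge\mu\sqrt k$. For a matrix $A$ with $d\in\{m,n\}$ rows, and for $\Uw\in\R^{m\times k}$,
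define
\[
\nn{A}=\max\Big\{\two{A},\ \frac{\sqrt d}{\nu}\max_i\|A^{(i)}\|\Big\},\qquad
\dist(\Uw,U^*)=\min_{G\in\R^{k\times k}}\nn{U^*-\Uw G}.
\]
Define $\dist(\Vw,V^*)$ in the same way.
\end{definition}
\noindent{\bf Note:} {\em (a)} $\nn{\cdot}$ is a norm, and $\nn{AG}\le\nn{A}\two{G}$.
{\em (b)} Incoherence gives $\nn{U^*}=\nn{V^*}=1$. {\em (c)} The distance depends only on the
column span of $\Uw$.

Sampling preserves inner and outer products, up to an error measured in this norm. This is the
only probabilistic fact we need.

\begin{lemma}\label{lem:sampling}
Let $0<\delta\le1$, and let $q\le1$ satisfy
\begin{equation}\label{eq:q}
q\ \ge\ \frac{18\,\nu^2\log n}{\delta^2m}.
\end{equation}
Let $A,B$ be fixed matrices with the same number of columns, at most $k$. Each of the following
bounds holds with probability at least $1-2n^{-5}$.
\begin{itemize}
\item[(a)] If $A$ and $B$ both have $d\in\{m,n\}$ rows, and $D$ is diagonal with independent
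entries equal to $1/q$ with probability $q$ and to $0$ otherwise, then
$\two{A^\dag DB-A^\dag B}\le\delta\nn{A}\nn{B}$.
\item[(b)] If $A$ has $m$ rows, $B$ has $n$ rows, and $\Omega'$ is a $q$-sample, then
$\two{q^{-1}P_{\Omega'}(AB^\dag)-AB^\dag}\le\delta\nn{A}\nn{B}$.
\end{itemize}
\end{lemma}

The starting point is controlled by a deterministic lemma.

\begin{lemma}\label{lem:init}
Suppose that $Y=q^{-1}P_{\Omega_0}(M)$ satisfies $\two{Y-M}\le\gamma\sigma_k^*/\sqrt k$, where
$\gamma\le1/5$. Then $\dist(\Uw^0,U^*)\le\max\{2\gamma,\ 4\mu k/\nu\}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. The next theorem is the induction step.

\begin{theorem}\label{thm:step}
Assume \eqref{eq:q} with $\delta=1/(32\kappa\sqrt k)$. Fix $\Uw$ with
$\rho=\dist(\Uw,U^*)\le1/3$, and let $\Omega'$ be a $q$-sample. With probability at least
$1-4n^{-4}$, the minimizer $\Vw$ of $\frob{P_{\Omega'}(\Uw V^\dag-M)}$ is unique and satisfies
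\[
\dist(\Vw,V^*)\le\rho/4,\qquad \frob{M-\Uw\Vw^\dag}\le2\rho\frob{M}.
\]
The same holds with the roles of the two factors exchanged.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\nu=12\mu k$ and $\delta=1/(32\kappa\sqrt k)$. Since $q\ge p/(3T)$, condition \eqref{eq:q}
holds when $C_0$ is large. Lemma~\ref{lem:sampling}(b) with $A=U^*\Sigma^*$ and $B=V^*$ gives
$\two{Y-M}\le\delta\sigma_1^*$. Lemma~\ref{lem:init} with $\gamma=1/32$ then gives
$\dist(\Uw^0,U^*)\le1/3$.

Each of the $2T$ least squares steps uses a block that is independent of its input. So we may
apply Theorem~\ref{thm:step} to the steps in turn, conditioning on the past. The input of the last
step has distance at most $\frac13\,4^{1-2T}$. Hence
$\frob{M-X}\le\frac23\,4^{1-2T}\frob{M}\le4^{-T}\frob{M}$. The failure probability is at most
$2n^{-5}+8Tn^{-4}\le n^{-3}$, because $p\le1$ forces $10T\le n$.
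\end{proof}

It remains to prove Theorem~\ref{thm:step}. We show the idea for $k=1$ first. The proof in
Section~\ref{sec:rankk} does not depend on this illustration.

\subsection{Rank-$1$ Case}
Rescale the current vector $u$ so that $u^*=u+r$ with $r\perp u$. The least squares solution is
\[
\widehat v_j=(1+f_j)\,\sigma_1^*v_j^*,\qquad
f_j=\frac{\sum_{i:(i,j)\in\Omega'}u_ir_i}{\sum_{i:(i,j)\in\Omega'}u_i^2}.
\]
The numerator has mean zero and is linear in $r$, so Lemma~\ref{lem:sampling}(a) gives
$|f_j|=O(\delta\rho)$. Thus {\em every coordinate} of $\sigma_1^*v^*$ is recovered with relative
error $O(\delta\rho)$. This bounds the $\ell_2$ error and the $\ell_\infty$ error together.

\subsection{Rank-$k$ Case}\label{sec:rankk}
Let $\rho=\dist(\Uw,U^*)\le1/3$. Let $U$ be the orthogonal projection of $U^*$ onto the column
span of $\Uw$, and let $R$ be the remainder. Then
\[
U^*=U+R,\qquad U^\dag R=0,\qquad\two{U}\le1 .
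\]

\begin{lemma}\label{lem:basis}
The columns of $U$ are a basis of the column span of $\Uw$, and
\[
\two{R}\le\rho,\qquad\nn{R}\le3\rho,\qquad\nn{U}\le2,\qquad U^\dag U\succeq\tfrac89I .
\]
\end{lemma}
\begin{proof}
Let $W=\Uw G$ attain the distance, and put $\Delta=U^*-W$. Then $\nn{W}\le4/3$ and
$\sigma_k(W)\ge2/3$. So $W$ has the same span as $\Uw$, and $R=(I-WW^+)\Delta$. This gives
$\two{R}\le\rho$ and $\nn{R}\le\rho+\nn{W}\two{W^+}\two{\Delta}\le3\rho$. The other claims follow
from $U=U^*-R$ and $U^\dag U=I-R^\dag R$.
\end{proof}

Let $D_j$ be the diagonal matrix whose $i$-th entry is $1/q$ if $(i,j)\in\Omega'$, and $0$
otherwise.

\begin{lemma}\label{lem:update}
Suppose that every $U^\dag D_jU$ is invertible. Put $F_j=(U^\dag D_jU)^{-1}U^\dag D_jR$ and
$f=\max_j\two{F_j}$. Then $\Vw$ is unique, $\frob{M-\Uw\Vw^\dag}\le(\rho+f)\frob{M}$, and
\begin{equation}\label{eq:dist}
\dist(\Vw,V^*)\ \le\ \kappa\max\Big\{\Big(\sum_j\two{F_j}^2\,\|V^{*(j)}\|^2\Big)^{1/2},\
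\frac{\mu\sqrt k}{\nu}f\Big\}\ \le\ \kappa\sqrt k\,f .
\end{equation}
\end{lemma}
\begin{proof}
A change of basis in $\Uw$ affects neither the span of $\Vw$ nor the product $\Uw\Vw^\dag$, so we
may take $\Uw=U$. Write $x_j=\Sigma^*V^{*(j)}$. Then $M_j=(U+R)x_j$ and $\|M_j\|=\|x_j\|$. The
normal equations for row $j$ are $U^\dag D_jU\,\Vw^{(j)}=U^\dag D_jM_j$, and their unique solution
is
\[
\Vw^{(j)}=(I+F_j)\,x_j .
\]
So column $j$ of $M-U\Vw^\dag$ is $(R-UF_j)x_j$, which has norm at most $(\rho+f)\|M_j\|$.
Likewise, row $j$ of $\Vw(\Sigma^*)^{-1}-V^*$ is $(\Sigma^*)^{-1}F_j\Sigma^*V^{*(j)}$, which has
norm at most $\kappa\two{F_j}\|V^{*(j)}\|$. To get \eqref{eq:dist}, bound the spectral norm of this
matrix by its Frobenius norm, and use $\|V^{*(j)}\|\le\mu\sqrt{k/n}$ and $\frob{V^*}=\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
For each $j$, apply Lemma~\ref{lem:sampling}(a) to the pairs $(U,U)$ and $(U,R)$. By
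Lemma~\ref{lem:basis} and $U^\dag R=0$, with probability at least $1-4n^{-4}$ we have, for all $j$,
\begin{equation}\label{eq:two}
U^\dag D_jU\succeq\big(\tfrac89-4\delta\big)I\succeq\tfrac34I,\qquad
\two{U^\dag D_jR}\le6\delta\rho .
\end{equation}
Hence $f\le8\delta\rho=\rho/(4\kappa\sqrt k)$, and Lemma~\ref{lem:update} gives both bounds. Since
Lemma~\ref{lem:sampling}(a) allows $d=m$ as well as $d=n$, the same proof applies to $M^\dag$.
\end{proof}

\section{Summary and Discussion}
We derived the completion guarantee of \cite{JNS} from the identity
$\Vw^{(j)}=(I+F_j)\Sigma^*V^{*(j)}$ and one sampling lemma. Three points are worth noting.
\begin{itemize}
\item {\bf Column-wise accuracy}: The proof of Lemma~\ref{lem:update} treats each column
separately. So under Theorem~\ref{thm:main} we in fact have $\|M_j-(\Uw^{T-1}\Vw^{T\dag})_j\|\le
4^{2-2T}\|M_j\|$ for every $j$. In the same way, every row of the output $X$ has relative error at
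most $4^{-T}$.
\item {\bf Initialization}: One factor of $k$ comes from clipping entries. Suppose that Step 4
instead projects each row of $Q$ onto the ball of radius $\tau=\mu\sqrt{k/m}$, as in \cite{AV}. In
the proof of Lemma~\ref{lem:init} the rows of $W$ lie in this ball. So the projection does not
increase $\frob{Q-W}$, and the rows of $Q^c-W$ have norm at most $2\tau$. We may then take
$\nu=12\mu\sqrt k$, and Theorem~\ref{thm:main} holds with the factor $\kappa^2\mu^2k^2$.
\item {\bf Sample splitting}: As in \cite{JNS}, each step has its own block, so the sample size
grows with $\log(1/\epsilon)$. Our proof does not cover the variant that reuses all of $\Omega$ in
every step.
\end{itemize}

\appendix
\section{Preliminaries}
\begin{theorem}[Matrix Bernstein inequality, {\cite[Theorem 1.6]{Tropp}}]\label{thm:bernstein}
Let $X_s$ be finitely many independent $d_1\times d_2$ random matrices with $\E X_s=0$ and
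$\two{X_s}\le L$ almost surely. Suppose that $\sum_s\E X_sX_s^\dag$ and $\sum_s\E X_s^\dag X_s$
have spectral norm at most $v$. Then for all $t>0$,
\[
\mathbb{P}\Big[\Big\|\sum_sX_s\Big\|_2\ge t\Big]\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
\]
\end{theorem}

\section{Matrix Completion: Proofs}\label{app:proofs}
\subsection{Sampling}
\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
By scaling, assume $\nn{A}=\nn{B}=1$, and put $\lambda=\nu^2/m$. Then $\two{A},\two{B}\le1$, and
all rows $a_i$ of $A$ and $b_j$ of $B$ have norm at most $\sqrt\lambda$. In both parts the matrix
to be bounded has the form $\sum_s(\xi_s/q-1)Z_s$, where the $\xi_s$ are independent
Bernoulli$(q)$ variables:
\begin{align*}
\text{(a)}\quad&Z_i=a_ib_i^\dag,&
\sum_iZ_iZ_i^\dag&=\sum_i\|b_i\|^2a_ia_i^\dag\preceq\lambda A^\dag A\preceq\lambda I;\\
\text{(b)}\quad&Z_{ij}=\langle a_i,b_j\rangle\,e_ie_j^\dag,&
\sum_{i,j}Z_{ij}Z_{ij}^\dag&=\diag\big(\|Ba_i\|^2\big)\preceq\lambda I .
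\end{align*}
In both parts $\two{Z_s}\le\lambda$, and $\sum_sZ_s^\dag Z_s\preceq\lambda I$ by symmetry. Also
$|\xi_s/q-1|\le1/q$ and $\E(\xi_s/q-1)^2\le1/q$. Theorem~\ref{thm:bernstein} with $L=v=\lambda/q$
and $t=\delta$ bounds the failure probability by $2n\exp(-q\delta^2/(3\lambda))\le2n^{-5}$.
\end{proof}

\subsection{Initialization}
\begin{proof}[Proof of Lemma~\ref{lem:init}]
The columns of $Q$ are the top $k$ left singular vectors of $Y$, and
$\sigma_k(Y)\ge\frac45\sigma_k^*$. So $Q=YZ$ for some $Z\in\R^{n\times k}$ with
$\two{Z}\le5/(4\sigma_k^*)$. Put $S=U^{*\dag}Q$ and $W=U^*S$. Then
\[
Q-W=(I-U^*U^{*\dag})(Y-M)Z,\qquad\text{so}\qquad\frob{Q-W}\le\tfrac54\gamma\le\tfrac14 .
\]
In particular, $\sigma_k(S)=\sigma_k(W)\ge3/4$.

Let $\tau=\mu\sqrt{k/m}$, and let $Q^c$ be $Q$ after clipping. Since $\two{S}\le1$, every row of
$W$ has norm at most $\tau$. If an entry is clipped, then $|Q_{il}|>2\tau$, and so
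$|0-W_{il}|\le\tau<|Q_{il}-W_{il}|$. Therefore $\frob{Q^c-W}\le\frac54\gamma$, and $Q^c$ has rank
$k$. The entries of $Q^c-W$ have magnitude at most $3\tau$, so its rows have norm at most
$3\mu k/\sqrt m$. As $\Uw^0$ and $Q^c$ have the same span,
\[
\dist(\Uw^0,U^*)\le\nn{(W-Q^c)S^{-1}}\le\tfrac43\max\big\{\tfrac54\gamma,\ 3\mu k/\nu\big\}
\le\max\{2\gamma,\ 4\mu k/\nu\}.\qedhere
\]
\end{proof}

\section{Extension to Disjoint Blocks}\label{app:disjoint}
The proof of Theorem~\ref{thm:main} is now complete. This appendix treats the other reading of
Step 2, in which the blocks are dependent (see \cite{HW,SL} for this issue). The hypothesis of
Corollary~\ref{cor:jns} implies the one below when $C$ is large.

\begin{theorem}
Suppose that Step 2 puts each element of $\Omega$ in exactly one block, uniformly and
independently. Then the conclusion of Theorem~\ref{thm:main} holds whenever
$p\ge C_1\kappa^4\mu^2k^4\,T\log n/m$, where $C_1$ is an absolute constant.
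\end{theorem}
\begin{proof}
Let $N=2T+1$ and $q=p/N$, so that each block on its own is a $q$-sample. Set
\[
\delta=\frac1{400\kappa\sqrt k},\qquad\nu=\frac{4\mu k}{\delta},\qquad
\delta'=\frac{\delta^2}{4\sqrt k},\qquad\nu'=\mu\sqrt k .
\]
Since $\nu/\delta=\nu'/\delta'$, condition \eqref{eq:q} holds for both pairs when $C_1$ is large.
Number the blocks $0,\dots,2T$ in order of use, and let $\rho_s$ be the distance $\dist$ of the
iterate computed from block $s$. Lemma~\ref{lem:sampling}(b) for $(\nu',\delta')$, followed by
Lemma~\ref{lem:init} with $\gamma=\kappa\delta^2/4$, gives $\rho_0\le\delta$.

Put $\theta_s=1-sq\ge(N-s)/N$ and $r_s=\rho_{s-1}/\theta_s$. We prove by induction that
$\rho_s\le r_s/20$ for $1\le s\le2T$. The numbers $N/(N-l)$ increase with $l$, and their product
over $1\le l<N$ equals $\prod_{l<N}(1+1/l)^l\le e^{N-1}$. Hence $\prod_{l\le s}\theta_l^{-1}\le
e^s$, and the induction hypothesis for the earlier steps gives
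\begin{equation}\label{eq:r}
\rho_{s-1}\le r_s\le\delta\,20^{1-s}e^s\le3\delta\,4^{1-s}.
\end{equation}
Fix $s$ and write $\rho=\rho_{s-1}$, $r=r_s$ and $\theta=\theta_s\ge q$. By symmetry, assume that
step $s$ updates $\Vw$. We use the notation of Section~\ref{sec:rankk}.

\medskip\noindent{\bf Sampling estimates}: The pairs that lie in no earlier block form a
$\theta$-sample $\Gamma$. Let $\bar D_j$ be diagonal, with $i$-th entry $1/\theta$ if
$(i,j)\in\Gamma$ and $0$ otherwise. Define vectors $a,b$ by $a_i=\|U^{*(i)}\|$ and
$b_j=\|V^{*(j)}\|$, and let $H=\theta^{-1}P_\Gamma(ab^\dag)-ab^\dag$. Lemma~\ref{lem:sampling}
gives, for all $j$ and for $A\in\{U,U^*\}$,
\[
\two{U^{*\dag}D_jU^*-I}\le\delta,\qquad\two{H}\le\delta'k\le\delta,\qquad
\two{A^\dag(D_j-\bar D_j)R}\le6\delta r .
\]
The first two bounds concern fixed matrices and need no conditioning. The second uses
$\|a\|_{\nu'}=\|b\|_{\nu'}=\sqrt k$. For the third, condition on the earlier blocks. Block $s$
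then contains each pair of $\Gamma$ independently with probability $q/\theta\ge q$. Apply part (a)
at this rate to the pair $(\bar D_jA,R)$, noting that $\nn{\bar D_jA}\le2/\theta$.

\medskip\noindent{\bf Largest $F_j$}: For $A\in\{U,U^*\}$ we get
$\two{A^\dag D_jR}\le6\delta r+r\le2r$. So
\[
U^\dag D_jU=U^{*\dag}D_jU^*-U^{*\dag}D_jR-R^\dag D_jU
\]
is within $\delta+4r\le1/2$ of $I$. Hence $\two{F_j}\le2\two{U^\dag D_jR}\le4r$.

\medskip\noindent{\bf Average $F_j$}: Put $K_j=U^{*\dag}(\bar D_j-I)R$. Since $U^\dag R=0$,
\[
U^\dag D_jR=U^\dag(D_j-\bar D_j)R-R^\dag(\bar D_j-I)R+K_j .
\]
The middle term has norm at most $\rho r\le3\delta r$, so $\two{F_j}\le18\delta r+2\frob{K_j}$.
Moreover, $b_jK_j=\sum_{i:a_i>0}H_{ij}\,U^{*(i)}R^{(i)\dag}/a_i$. Treating the $k^2$ entries one
at a time, we obtain
\[
\sum_jb_j^2\frob{K_j}^2\le\two{H}^2\frob{R}^2\le\delta^2kr^2,\qquad\text{and so}\qquad
\Big(\sum_jb_j^2\two{F_j}^2\Big)^{1/2}\le20\delta\sqrt k\,r .
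\]
Now \eqref{eq:dist} gives $\rho_s\le\kappa\max\{20\delta\sqrt k\,r,\ \delta r/\sqrt k\}=r/20$,
which completes the induction.

\medskip
At the last step, Lemma~\ref{lem:update} and \eqref{eq:r} give
$\frob{M-X}\le5r_{2T}\frob{M}\le4^{-T}\frob{M}$. We used Lemma~\ref{lem:sampling} at most
$1+2T(3n+1)\le9Tn$ times. Since $p\le1$ forces $18T\le n$, the failure probability is at most
$18Tn^{-4}\le n^{-3}$.
\end{proof}

\end{document}
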